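# Minimax Estimation of the Self-Induced Value in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Lee, Ao, Simchi-Levi and Lu (2026) regularize the optimal average reward $J^*$ of a finite Markov decision process by putting a Boltzmann average in place of the maximum in the Bellman equation. We ask whether the resulting value $J_\beta$ is as easy to estimate as $J^*$. We first show that $J_\beta$ is well defined for every reward if and only if an explicit determinant is nonnegative on a fixed convex set. Over the models with this property, the minimax rate from $n$ transitions at a fixed temperature is exactly
$$n^{-1/(2\cdot 3^{|\mathcal S|-1})},$$
for any number of actions, although $J^*$ is estimable at rate $n^{-1/2}$. We also determine how the rate depends on the temperature and on the identification margin. In an extremal model, the Wald statistic for $J_\beta$ is asymptotically normal with standard deviation $3^{|\mathcal S|-1}$. The corresponding lower confidence limit nevertheless remains valid for $J^*$, with no identification or gap condition.

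**Keywords:** Reinforcement learning, self-induced Bellman equation, Boltzmann operator, minimax rate, weak identification.

## 1 Introduction

Logged transitions are often used to judge how much better a decision system could perform. In an average-reward Markov decision process (MDP), the benchmark is the optimal value $J^*$. It is a Lipschitz function of the model, so it can be estimated at rate $n^{-1/2}$. However, it has a kink where optimal actions tie, and this obstructs regular inference (Hirano and Porter, 2012; Luedtke and van der Laan, 2016).

Lu et al. (2026) remove the kink through a *self-induced Bellman equation*, in which an action-value function is evaluated under its own softmax policy. They treat the resulting value $J_\beta$ as an estimand, derive its efficient influence function, and prove root-$n$ asymptotic normality. Their theory uses a sufficient condition on the transition kernel that gives both uniqueness of the solution and a bounded inverse for the linearized equation.

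These are different properties. Since smoothing is meant to make the target easier, we ask: *if the self-induced equation determines $J_\beta$, how accurately can $J_\beta$ be estimated?*

The answer comes from the shape of the Boltzmann average. Its slope can exceed one, so feedback through a state can cancel the linear part of the equation. We show that the cubic part survives, whatever the number of actions. A state can therefore take the cube root of an estimation error, and all states but one can do so in succession. Our main estimate shows that no identified kernel behaves worse, however its states are connected. The contributions are as follows.

**An exact identification criterion.** We define a margin $\Delta(P)$ of the transition kernel. The self-induced value is unique for every reward if and only if $\Delta(P)\ge0$.

**The exact minimax rate.** Over models with $\Delta(P)\ge\delta$, the minimax risk is, up to constants,
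$$\min\left\{\frac1{\delta\sqrt n},\ \frac1\beta\Big(\frac\beta{\sqrt n}\Big)^{3^{1-|\mathcal S|}}\right\}.$$
A fixed accuracy can require a sample size doubly exponential in $|\mathcal S|$, even for a known kernel with bounded mixing time.

**Inference without the identification assumption.** We find the limit of the Wald statistic for $J_\beta$ in an extremal model, and give a valid interval that adapts to $\Delta(P)$. For $J^*$, we show that the plug-in self-induced estimator needs no identification assumption. Lu et al. suggested a relaxation of this kind for large $\beta$.

### 1.1 Related Work

**Smoothed optimal values.** Whitehouse et al. (2025) use Boltzmann smoothing for inference on irregular functionals. The closest work is Lu et al. (2026), who move the smoothing inside the Bellman recursion. We take from them the equation, the signed derivative weights, and the use of secant identities. Our slowly estimable models lie outside their assumption, so there is no conflict with their theorems. The log-sum-exp equation is different: it is monotone and its solution depends smoothly on the model (van der Laan et al., 2026).

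**Boltzmann fixed points.** The Boltzmann operator can expand distances (Littman, 1996), and Asadi and Littman (2017) exhibit an MDP with several fixed points. Perkins and Precup (2002) give a contraction condition, Song et al. (2019) bound the approximation error, and Wang (2026) gives spectral certificates for logit fixed points. We know of no earlier necessary and sufficient condition on the kernel, or minimax rate, for the self-induced value.

**Univalence and error bounds.** Determinant criteria for unique solvability go back to Gale and Nikaidô (1965) and Sandberg and Willson (1969). Reduction to vertex determinants appears in Rohn (1989), and the degree argument for multiplicity is standard (Craciun et al., 2008). Chains of power equations are the classical source of exponentially small Hölder exponents (Kollár, 1999; Sturm, 2000). We use all of these ideas. The new ingredients are a cubic inequality for the Boltzmann average and a sharp error bound valid for every identified kernel.

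**Singular statistical models.** Slow parametric rates and nonstandard Wald limits occur in other singular problems (Rotnitzky et al., 2000; Drton and Xiao, 2016; Heinrich and Kahn, 2018). We pass from a modulus of continuity to a minimax rate as in Donoho and Liu (1991). Our robust interval inverts a moment test, as in Stock and Wright (2000).

**Paper organization.** Section 2 gives the setup. Section 3 treats identification and stability, Section 4 the minimax rate, and Section 5 inference. Section 6 concludes. All proofs are in the supplementary material.

## 2 Problem Setup

Let $\mathcal S$ and $\mathcal A$ be finite sets with at least two elements each. Write
$$\mathcal X=\mathcal S\times\mathcal A,\qquad d=|\mathcal S|,\qquad k=d-1,\qquad m=3^{k}.$$
The symbol $\|\cdot\|$ denotes the supremum norm or its operator norm, and $\operatorname{sp}(v)=\max v-\min v$. A kernel $P$ acts by $(Ph)(s,a)=\sum_{s'}P(s'\mid s,a)h(s')$.

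A *weight system* $w=(w_s)_{s\in\mathcal S}$ consists of vectors in $\mathbb R^{\mathcal A}$ that each sum to one. It acts by $(D_wq)(s)=\langle w_s,q(s,\cdot)\rangle$. Stationary policies are the nonnegative weight systems. We write $u$ for the uniform distribution on $\mathcal A$ and for the uniform policy.

**Assumption 1 (Irreducibility).** The stochastic matrix $D_\pi P$ is irreducible for every policy $\pi$.

We impose this throughout and call such kernels irreducible. Define
$$f(z)=\frac{\sum_a z_ae^{z_a}}{\sum_a e^{z_a}},\qquad \omega(p)_a=p_a\Big(1+\log p_a-\sum_bp_b\log p_b\Big).$$
Then $\nabla f(z)=\omega(\operatorname{softmax}(z))$. With $0\log0=0$, the map $\omega$ is continuous on the closed probability simplex.

Put $V_\beta(Q)(s)=\beta^{-1}f(\beta Q(s,\cdot))$, and let $\mathcal Q$ be the functions on $\mathcal X$ with mean zero. A *solution* for the kernel $P$ and mean reward $R^*$ is a pair $(Q,J)\in\mathcal Q\times\mathbb R$ satisfying
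$$J\mathbf 1+Q=R^*+PV_\beta(Q).\tag{1}$$
A solution exists, and it consists of the relative action values and average reward of the policy $\operatorname{softmax}(\beta Q)$ (Lu et al., 2026, Section 3). When it is unique we write $(Q_\beta,J_\beta)$. The optimal pair $(Q^*,J^*)$ satisfies (1) with $V^*=\max_aQ^*(\cdot,a)$ in place of $V_\beta(Q)$.

We use the one-step sampling scheme of Lu et al. (2026, Section 5.1). The data are $n$ independent transitions $(S,A,R,S')$ with $|R|\le1$, where $(S,A)$ has a fixed law $\mu$ of full support.

## 3 Identification and Stability

Let $\mathcal K$ be the convex hull of the range of $\omega$ on the closed simplex. It is compact, and it contains the simplex because $\omega$ fixes point masses. Define
$$M_P(w)=I-D_wP+d^{-1}\mathbf 1\mathbf 1^\top,\qquad \Theta_P(w)=\det M_P(w).$$
This determinant is affine in each $w_s$, and it is positive when $w$ is a policy (Lemma A.1).

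**Definition 1 (Identification margin).** The margin of $P$ is $\Delta(P)=\min_{w\in\mathcal K^{\mathcal S}}\Theta_P(w)$.

**Theorem 1 (Exact identification criterion).** For any $\beta>0$, the following are equivalent.

1. $\Delta(P)\ge0$.
2. Equation (1) has a unique solution for every $R^*\in\mathbb R^{\mathcal X}$.
3. For every $R^*\in\mathbb R^{\mathcal X}$, all solutions of (1) have the same $J$.

If $\Delta(P)<0$, then $J$ is nonunique on a nonempty open set of rewards.

**Remark 1.** The signed aggregation assumption of Lu et al. says that $\Theta_P(w)\ne0$ whenever every $\|w_s\|_1\le1+2\log|\mathcal A|$. That convex set contains $\mathcal K^{\mathcal S}$, so their assumption implies $\Delta(P)>0$. With two actions, their weights range over approximately $[-0.693,1.693]$, while $\mathcal K$ corresponds to $[-0.100,1.100]$. In that case $\Delta(P)$ is the minimum of $2^d$ determinants.

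The next result is the main analytic estimate. We use the convention $\epsilon/0=\infty$.

**Theorem 2 (Stability).** Suppose $\Delta(P)\ge0$. Let $(Q,J)$ and $(Q',J')$ solve (1) for two rewards at distance at most $\epsilon>0$. Then
$$\|Q-Q'\|+|J-J'|\le C\min\left\{\frac{\epsilon}{\Delta(P)},\ \max\Big(\epsilon,\ \frac{(\beta\epsilon)^{1/m}}\beta\Big)\right\}.$$
The constant depends only on $d$, $|\mathcal A|$, and a positive lower bound for $\Theta_P(u)$.

The proof combines two facts. A secant of $f$ of short length $\ell$ can be represented by weights lying a distance of order $\ell^2$ inside $\mathcal K$. Also, $\Theta_P$ has degree at most $d-1$. The first fact gives the base $3$, and the second gives the power $d-1$.

## 4 Minimax Rate for the Self-Induced Value

### 4.1 The Plug-in Estimator and Its Optimality

Let $N_x$ be the number of visits to $x\in\mathcal X$, and let $\widehat R$ and $\widehat P$ be the empirical mean reward and kernel. If all $N_x>0$ and $\widehat P$ is irreducible, let $(\widehat Q,\widehat J)$ be any measurably chosen solution for $(\widehat P,\widehat R)$. Otherwise set it to zero. The empirical equation need not have a unique solution.

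Fix a compact set $\mathcal P$ of irreducible kernels that contains all kernels with entries at least $1/(100d)$. Let $\mathcal M(\delta)$ be the models with $|R|\le1$, $P\in\mathcal P$ and $\Delta(P)\ge\delta$. Define
$$r_n(\delta)=\min\left\{\frac1{\delta\sqrt n},\ \frac1\beta\Big(\frac\beta{\sqrt n}\Big)^{1/m}\right\}.$$

**Theorem 3 (Minimax rate).** There is a $\beta_0$, depending only on $|\mathcal A|$, such that for all $\delta\in[0,1]$ and $\beta_0\le\beta\le\sqrt n$,
$$c\,r_n(\delta)\le\inf_{\widetilde J}\sup_{\mathcal M(\delta)}\mathbb E|\widetilde J-J_\beta|\le\sup_{\mathcal M(\delta)}\mathbb E|\widehat J-J_\beta|\le C\,r_n(\delta).$$
The constants $c,C>0$ depend only on $d$, $|\mathcal A|$, $\mathcal P$ and $\mu$. The lower bound persists if $P$ is known and the state-action pairs are sampled adaptively.

**Remark 2.** At $\delta=0$, the risk exceeds $n^{-1/2}$ by the factor $(\sqrt n/\beta)^{1-1/m}$. This factor diverges throughout the range $\log n\ll\beta\ll\sqrt n$ of Lu et al. The lower bound uses only kernels with $\Delta(P)>0$, so excluding the boundary $\Delta(P)=0$ does not improve the uniform rate.

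**Corollary 1 (Doubly exponential sample size).** There is a $c>0$, depending only on $|\mathcal A|$, with the following property. For every $d$, there is a kernel with $\Delta(P)=0$ and Dobrushin coefficient at most $0.94$ such that, for all $\beta\ge\beta_0$ and $n\le4^{3^{d-1}}$, every estimator of $J_\beta$ has risk at least $c/\beta$ under some reward law.

For comparison, $(Q^*,J^*)$ solves the empirical optimality equation after the reward is changed by $\widehat R-R^*+(\widehat P-P)V^*$. The plug-in error for $J^*$ is at most the norm of this vector. For the kernels of Corollary 1, $\operatorname{sp}(V^*)$ is bounded by an absolute constant. Thus $J^*$ is estimable at rate $\sqrt{|\mathcal X|\log|\mathcal X|/n}$ under uniform sampling.

### 4.2 The Cascade Models

Fix an action $a_\circ$, let $\iota\in\mathbb R^{\mathcal A}$ be its indicator, and put $\omega_*=\max_p\omega(p)_{a_\circ}$. Lemma B.1 gives $\omega_*>1.08$, so a maximizer $p^\circ$ has $0<p^\circ_{a_\circ}<1$. Given this coordinate, the entropy term is largest when the remaining mass is spread evenly. Hence $p^\circ$ has full support. Set
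$$z^\circ=\log p^\circ-f(\log p^\circ)\mathbf 1,\qquad \beta_0=4\max(1,\|z^\circ\|).$$

Let $\mathcal S=\{0,\dots,k\}$ and write $\mathbf 1_i$ for the point mass at $i$. For $\eta\in[0,1]^k$, put
$$\lambda_i=\frac{1-\eta_i}{\omega_*}<0.93,\qquad\gamma=0.01,\qquad\kappa=0.95\,\mathbf 1_0+0.04\,\mathbf 1_k+\frac{0.01}d\mathbf 1.$$
The kernel is given by $P(\cdot\mid0,a)=\kappa$ and, for $i\ge1$,
$$P(\cdot\mid i,a)=\kappa+\gamma(\mathbf 1_{i-1}-\mathbf 1_0)+\lambda_i\iota_a(\mathbf 1_i-\mathbf 1_0).\tag{2}$$
All entries are at least $1/(100d)$. Every row dominates $\kappa-0.94\,\mathbf 1_0$, so the Dobrushin coefficient is at most $0.94$.

Rewards take values $\pm1$, independently of the next state. For a parameter $\theta\ge0$, their means are given by
$$R^*(0,\cdot)=0,\qquad\beta R^*(1,\cdot)=z^\circ+\theta\mathbf 1,\qquad\beta R^*(i,\cdot)=z^\circ\quad(i\ge2).$$
We call the case $\eta=0$, $\theta=0$ the *critical cascade*.

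## 5 Inference

### 5.1 Inference for the Self-Induced Value

Let $\widehat\omega_s=\nabla f(\beta\widehat Q(s,\cdot))$. When $\Theta_{\widehat P}(\widehat\omega)\ne0$, there is a unique signed vector $\widehat\rho$ with $\widehat\rho^\top\widehat PD_{\widehat\omega}=\widehat\rho^\top$ and $\widehat\rho^\top\mathbf 1=1$. Define
$$\widehat s^{\,2}=\sum_{x\in\mathcal X}\frac{\widehat\rho(x)^2\,\widehat v(x)}{N_x},$$
where $\widehat v(x)$ is the empirical variance of $R+V_\beta(\widehat Q)(S')$ at $x$. Set $\widehat s=\infty$ when it is undefined. The pair $(\widehat J,\widehat s)$ is the orthogonal-score estimate and standard error of Lu et al., computed without sample splitting from exact solutions of the empirical Bellman and adjoint equations.

**Theorem 4 (Wald limit at criticality).** In the critical cascade with fixed $\beta\ge\beta_0$,
$$\frac{\widehat J-J_\beta}{\widehat s}\xrightarrow{d}N(0,m^2).$$

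The limiting coverage of a nominal 95% interval is therefore $2\Phi(1.96/m)-1$.

| States | Minimax rate at $\delta=0$ | Limiting coverage |
|---|---|---|
| 2 | $n^{-1/6}$ | 48.6% |
| 3 | $n^{-1/18}$ | 17.2% |
| 4 | $n^{-1/54}$ | 5.8% |
| 5 | $n^{-1/162}$ | 1.9% |

Inverting the Bellman residual repairs the coverage. Let $B$ bound $\|Q\|$ for all solutions with $P\in\mathcal P$ and $\|R^*\|\le1$. Let $\mathcal I_n(t)$ be the smallest interval containing every $J$ for which some $Q\in\mathcal Q$ with $\|Q\|\le B$ satisfies
$$\|J\mathbf 1+Q-\widehat R-\widehat PV_\beta(Q)\|\le(1+B)t/\sqrt n.$$

**Corollary 2 (An adaptive interval).** For each $\alpha\in(0,1)$ there are $t$, $C$ and $n_0$ such that the following holds for $n\ge n_0$, uniformly in the setting of Theorem 3. With probability at least $1-\alpha$, the interval $\mathcal I_n(t)$ contains $J_\beta$ and has length at most $Cr_n(\delta)$.

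The construction does not use $\delta$.

### 5.2 Inference for the Optimal Value

Let $g(s,a)=V^*(s)-Q^*(s,a)$ and $G_n=\sum_xg(x)e^{-\beta g(x)}$. In the next theorem, the model may change with $n$ and $\Delta(P)$ may be negative.

**Theorem 5 (No identification condition is needed for $J^*$).** Consider any sequence of models with $P\in\mathcal P$ and with $\operatorname{Var}(R+V^*(S')\mid S,A)$ bounded away from zero. Let $0<\beta=o(\sqrt n)$.

1. For every $z>0$, we have $\limsup_n\mathbb P(\widehat J-z\widehat s>J^*)\le1-\Phi(z)$.
2. If $\sqrt nG_n\to0$, then $(\widehat J-J^*)/\widehat s\xrightarrow{d}N(0,1)$.

For a fixed model with smallest positive gap $\Gamma$, we have $G_n\le Ce^{-\beta\Gamma}$. Part 2 thus covers $\log n\ll\beta\ll\sqrt n$. Part 1 holds because the equation can be nearly singular only when some gap is of order $1/\beta$. In that case the downward smoothing bias dominates the sampling error.

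## 6 Discussion

Self-induced smoothing removes the kink of $J^*$, but it can introduce a much stronger singularity elsewhere. The margin $\Delta(P)$ decides whether $J_\beta$ is identified for all rewards, and it governs the passage from the parametric rate to the exponent $1/(2\cdot3^{d-1})$. This matters when $J_\beta$ is reported in its own right, as at a moderate, calibrated temperature. Lower confidence limits for $J^*$ are unaffected.

Our rates are worst-case statements. We have not determined how often small margins occur in applications, or the best dependence on $d$ of the constants in Theorem 3. Theorems 4 and 5 concern the estimator without sample splitting, while the lower bounds apply to all estimators.

---

# Supplementary Material

## A Preliminaries

Define $L_P(w)=I-PD_w+|\mathcal X|^{-1}\mathbf 1\mathbf 1^\top$ on $\mathbb R^{\mathcal X}$. For $q\in\mathcal Q$ and $j\in\mathbb R$,
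$$L_P(w)(q+j\mathbf 1)=j\mathbf 1+q-PD_wq.$$

**Lemma A.1.** Let $w$ be a weight system.

(a) We have $\det L_P(w)=\Theta_P(w)$. This is also the determinant of $I-D_wP$ on $\mathbb R^{\mathcal S}/\mathbb R\mathbf 1$. It is positive if $w$ is a policy.

(b) If $\Theta_P(w)\ne0$, then $\rho^\top=|\mathcal X|^{-1}\mathbf 1^\top L_P(w)^{-1}$ is the unique solution of $\rho^\top PD_w=\rho^\top$, $\rho^\top\mathbf 1=1$. Moreover, $\rho(s,a)=\nu(s)w_s(a)$ with $\nu^\top=d^{-1}\mathbf 1^\top M_P(w)^{-1}$.

*Proof.* Both $L_P(w)$ and $M_P(w)$ fix $\mathbf 1$. Modulo constants they act as $I-PD_w$ and $I-D_wP$. The matrices $PD_w$ and $D_wP$ have the same nonzero eigenvalues with multiplicity. Both determinants thus equal $\prod(1-\lambda)$ over these eigenvalues, with one copy of $1$ removed. For a policy, the eigenvalue $1$ is simple and all eigenvalues lie in the closed unit disc. Pairing complex conjugates shows that the product is positive.

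Multiplying on the right by $\mathbf 1$ shows that $\rho^\top L_P(w)=|\mathcal X|^{-1}\mathbf 1^\top$ is equivalent to the two conditions in (b). Put $\nu^\top=\rho^\top P$. Then $\rho^\top=\nu^\top D_w$, $\nu^\top D_wP=\nu^\top$ and $\nu^\top\mathbf 1=1$. The formula for $\nu$ follows. ∎

Irreducibility is an open condition. Choose $\epsilon_0\in(0,1)$ so that the compact set $\mathcal P^+$ of kernels within $\epsilon_0$ of $\mathcal P$ contains only irreducible kernels. By compactness,
$$\sup_{P'\in\mathcal P^+}\sup_\pi\|L_{P'}(\pi)^{-1}\|<\infty,\tag{3}$$
and the corresponding stationary state probabilities are bounded away from zero. Every solution of (1) is a policy evaluation. Hence solutions with kernel in $\mathcal P^+$ and reward bounded by one are bounded uniformly in $\beta$.

Put $E_n=\|\widehat R-R^*\|+\|\widehat P-P\|\le4$, with $E_n=4$ if some $N_x=0$. Hoeffding's inequality, applied to the counts and then within each cell, gives
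$$\mathbb P(\sqrt nE_n>t)\le Ce^{-ct^2},\qquad t\ge0.\tag{4}$$

## B Proofs for Section 3

### B.1 A Cubic Inequality for the Boltzmann Average

Let $\sigma(v)=\max_{w\in\mathcal K}\langle w,v\rangle$. For a probability vector $p$, define
$$F(t;p,v)=\frac{\sum_a(p_a\log p_a+tp_av_a)e^{tv_a}}{\sum_ap_ae^{tv_a}}.$$
This is $f(\log p+tv)$ computed on the support of $p$. Its derivatives in $t$ are jointly continuous in $(t,p,v)$, including at the boundary of the simplex, and $F'(0;p,v)=\langle\omega(p),v\rangle$. If $p^t\propto pe^{tv}$, then
$$F^{(r)}(t;p,v)=F^{(r)}(0;p^t,v),\qquad r\ge1.\tag{5}$$
In particular, each of these derivatives is bounded uniformly over $t$, $p$ and $\|v\|\le1$.

**Lemma B.1 (Cubic slack).** Let $v$ be nonconstant, with $\ell=\operatorname{sp}(v)$.

(a) We have $\sigma(v)>\max v+0.08\,\ell$. If $\langle\omega(p),v\rangle=\sigma(v)$, then $F''(0;p,v)=0$ and $F'''(0;p,v)<0$.

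(b) There is a $c>0$, depending only on $|\mathcal A|$, such that for all $z$,
$$f(z+v)-f(z)\le\sigma(v)-c\,\ell\min(\ell,1)^2.$$

*Proof.* (a) Put mass $0.9$ on a maximizer of $v$ and $0.1$ on a minimizer. The $\omega$-weight of the maximizer is $0.9+0.09\log9>1.08$. This proves the first claim.

Now let $p$ attain $\sigma(v)$, and work on its support with $z=\log p$. Write $E$ for the mean under $p$, bars for centering, and $\operatorname{cum}$ for joint cumulants. If $\Lambda$ is log-sum-exp, then $f(z)=D\Lambda(z)[z]$. Hence
$$D^rf(z)[v_1,\dots,v_r]=r\operatorname{cum}(v_1,\dots,v_r)+\operatorname{cum}(z,v_1,\dots,v_r).$$
Since $z$ maximizes $Df(\cdot)[v]$, for every $y$ we have
$$0=D^2f(z)[v,y]=E[\bar v(2+\bar z)\bar y].$$
In particular $F''(0)=0$. Moreover, $\bar v(2+\bar z)$ is constant on the support, equal to its mean $K=E[\bar z\bar v]$. Because $\sigma(v)=Ev+K>\max v$, we have $K>\max\bar v\ge0$. As $K\ne0$, we also have $E\bar v^2>0$. Substituting $\bar z\bar v=K-2\bar v$ gives
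$$F'''(0)=3E\bar v^3+E[\bar z\bar v^3]-3KE\bar v^2=E\bar v^3-2KE\bar v^2\le-KE\bar v^2<0.$$

(b) Adding a constant to $v$ changes both sides equally. So write $v=\ell v_0$ with $\min v_0=0$ and $\max v_0=1$. Put $p=\operatorname{softmax}(z)$ and $\phi(t)=\sigma(v_0)-F'(t;p,v_0)\ge0$. We must bound $\int_0^\ell\phi$ from below.

By (a), compactness in $(p,v_0)$, and (5), there is a $c_1>0$ with $\phi+|\phi''|\ge4c_1$ everywhere. The derivatives $\phi'$ and $\phi'''$ are uniformly bounded. Hence there is an $\ell_0\in(0,1]$ such that, on each interval of length at most $\ell_0$, either $\phi\ge c_1$ throughout or $|\phi''|\ge c_1$ throughout.

Consider such an interval, of length $3h$. In the first case the integral of $\phi$ is at least $3c_1h$. In the second, for $t$ in the first third of the interval,
$$2\{\phi(t)+\phi(t+h)+\phi(t+2h)\}\ge|\phi(t)-2\phi(t+h)+\phi(t+2h)|\ge c_1h^2.$$
In both cases the integral is at least $c_1h^3/2$. This proves the claim for $\ell\le\ell_0$. For $\ell>\ell_0$, sum over $\lfloor\ell/\ell_0\rfloor\ge\ell/(2\ell_0)$ disjoint intervals of length $\ell_0$. ∎

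**Lemma B.2 (Interior secants).** For all $z,v$ there are $w\in\mathcal K$ and $t\in[0,1]$ such that
$$f(z+v)-f(z)=\langle u+t(w-u),v\rangle,\qquad1-t\ge c\min(\operatorname{sp}(v),1)^2.$$

*Proof.* For constant $v$, take $t=0$. Otherwise let $H=f(z+v)-f(z)$. Replacing $(z,v)$ by $(z+v,-v)$ if necessary, assume $H\ge\langle u,v\rangle$. Choose $w$ with $\langle w,v\rangle=\sigma(v)$, and define $t$ by
$$1-t=\frac{\sigma(v)-H}{\sigma(v)-\langle u,v\rangle}.$$
The denominator is positive and at most $C\operatorname{sp}(v)$. Apply Lemma B.1(b) to the numerator. ∎

### B.2 Proof of Theorem 2

Multiplying $Q$, $J$ and the reward by $\beta$ reduces the claim to $\beta=1$. Let $\zeta$ be the reward difference, so that $\|\zeta\|\le\epsilon$. Put
$$q=Q-Q',\quad j=J-J',\quad h=V_1(Q)-V_1(Q'),\quad\ell_s=\operatorname{sp}(q(s,\cdot)).$$
Then $j\mathbf 1+q=\zeta+Ph$. Let $y$ be the translate of $h$ whose arithmetic mean is $j$. We have $|j|\le\|y\|$ and $\|q\|\le\operatorname{sp}(q)\le2\epsilon+2\|y\|$. It therefore suffices to bound $\|y\|$.

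**A family of linear systems.** Apply Lemma B.2 at each state to obtain $w_s$ and $t_s$. For $t'\in[0,1]^{\mathcal S}$, write
$$w(t')_s=u+t'_s(w_s-u)\in\mathcal K,\qquad\Theta(t')=\Theta_P(w(t'))\ge0.$$
By construction $h=D_{w(t)}q$. Applying $D_{w(t')}$ to the difference equation gives
$$M_P(w(t'))y=D_{w(t')}\zeta+(D_{w(t)}-D_{w(t')})q.$$
Multiply by the adjugate matrix, whose entries are bounded. This yields
$$\Theta(t')\|y\|\le C\Big(\epsilon+\max_{s:\,t'_s\ne t_s}\ell_s\Big),\tag{6}$$
where an empty maximum is zero. Taking $t'=t$ proves the bound $C\epsilon/\Delta(P)$, since $\Delta(P)\le\Theta_P(u)\le2^k$.

**One state can be omitted.** We claim that there is a state $s_0$ such that
$$\Theta(t')\ge c\prod_{s\ne s_0}(1-t'_s)\qquad\text{whenever each }t'_s\in\{t_s,1/2\}.\tag{7}$$
Since $\Theta$ is affine in each coordinate,
$$\Theta(t')=\sum_{I\subseteq\mathcal S}\Theta(\mathbf 1_I)\prod_{s\in I}t'_s\prod_{s\notin I}(1-t'_s).$$
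All terms are nonnegative, and $\Theta(\mathbf 1_\emptyset)=\Theta_P(u)$. If some $t_{s_0}\le1/2$, the term $I=\emptyset$ gives (7).

Otherwise every $t'_s\ge1/2$. The coefficient of $\prod_st'_s$ in $\Theta$ is $\det(-(D_w-D_u)P)$, which vanishes because this matrix annihilates $\mathbf 1$. Thus $\sum_I(-1)^{|I|}\Theta(\mathbf 1_I)=0$. Some $I$ of odd size therefore has $\Theta(\mathbf 1_I)\ge2^{-k}\Theta_P(u)$. Keeping that term gives (7) for any $s_0\in I$.

**The cubic recursion.** Label the states other than $s_0$ so that $\ell_1\ge\dots\ge\ell_k$. Put $a_i=\max(\ell_i,\epsilon)$ and $a_{k+1}=\epsilon$. Fix $0\le l\le k$. Define $t'$ by replacing $t_i$ with $1/2$ whenever $i>l$ or $\ell_i\le\epsilon$, leaving $t_{s_0}$ unchanged.

Every changed coordinate has $\ell_i\le a_{l+1}$. Also $1-t'_i\ge c\min(a_i,1)^2$ for $i\le l$, and $1-t_i'=1/2$ for $i>l$. By (6) and (7),
$$\Pi_l:=\|y\|\prod_{i\le l}\min(a_i,1)^2\le Ca_{l+1}.$$
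For $l<k$ it follows that
$$\Pi_{l+1}=\Pi_l\min(a_{l+1},1)^2\ge c\min(\Pi_l,\Pi_l^3).$$
Iterating $k$ times from $\Pi_0=\|y\|$ gives
$$c\min(\|y\|,\|y\|^m)\le\Pi_k\le C\epsilon.$$
Hence $\|y\|\le C\max(\epsilon,\epsilon^{1/m})$. ∎

### B.3 Proof of Theorem 1

Letting $\epsilon\downarrow0$ in Theorem 2 shows that statement 1 implies statement 2, which implies statement 3. It remains to treat $\Delta(P)<0$. By scaling, take $\beta=1$.

Write $Y=Q+J\mathbf 1$, so that $J$ is the arithmetic mean $\bar Y$. Equation (1) becomes
$$\mathcal F(Y):=Y-PV_1(Y)+\bar Y\mathbf 1=R^*.$$
The map $\mathcal F$ is real analytic. Its derivative is $L_P(\omega^Y)$, where $\omega^Y_s=\nabla f(Y(s,\cdot))$.

Since $\Theta_P$ is affine in each $w_s$, its minimum is attained with every $w_s$ of the form $\omega(p_s)$. Perturbing the $p_s$ to have full support keeps the determinant negative. Thus $\{\det D\mathcal F<0\}$ is nonempty. Its image $U$ under $\mathcal F$ is open, by the inverse function theorem.

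Next we compute the degree. Deform $V_1(Y)$ linearly to $D_uY$. Along this homotopy, every preimage of a given $R^*$ equals $L_P(\pi)^{-1}R^*$ for some policy $\pi$, so the preimages stay bounded. The final map is linear with positive determinant. Hence $\mathcal F$ has Brouwer degree one at $R^*$ on all sufficiently large balls.

Let $\nu^Y$ and $\rho^Y$ be the vectors of Lemma A.1(b) for $w=\omega^Y$. By the adjugate formula, each $\Theta_P(\omega^Y)\nu^Y(s)$ extends to an analytic function of $Y$. These functions and $\Theta_P(\omega^Y)$ are positive at $Y=0$. The union $\mathcal N$ of their zero sets is therefore Lebesgue null, and so is $\mathcal F(\mathcal N)$.

Choose $R^*\in U\setminus\mathcal F(\mathcal N)$. It is a regular value with a preimage $Y^-$ of negative determinant. Since the degree is one, it also has a preimage $Y^+$ of positive determinant. The two local inverses define values $J^\pm$ as functions of the reward, with gradients $\rho^{Y^\pm}$ at $R^*$.

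Suppose these gradients were equal. Summing over actions would give $\nu^{Y^+}=\nu^{Y^-}$, a vector with no zero entry. Dividing by it would give $\omega^{Y^+}=\omega^{Y^-}$, which contradicts the opposite signs of the determinants. So $J^+-J^-$ has a nonzero gradient at $R^*$, and it is nonzero on a nonempty open set. ∎

## C Proofs for Section 4

### C.1 Upper Bound in Theorem 3

On the event $E_n\le\epsilon_0$, the pair $(\widehat Q,\widehat J)$ solves (1) for the *true* kernel and the reward
$$\widetilde R=\widehat R+(\widehat P-P)V_\beta(\widehat Q).\tag{8}$$
By (3), $\|\widetilde R-R^*\|\le CE_n$. Multiplying $\epsilon$ by $t\ge1$ increases the bound of Theorem 2 by a factor of at most $t$. Since $\beta\le\sqrt n$, it follows that
$$|\widehat J-J_\beta|\le C(1+\sqrt nE_n)\,r_n(\delta).$$
This also holds when $E_n>\epsilon_0$, because $|\widehat J-J_\beta|\le2$ and $r_n(\delta)\ge n^{-1/2}$. Take expectations and use (4). ∎

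### C.2 Structure of the Cascade

For a state function $h$, put $y_i=h(i)-h(0)$. From (2),
$$(D_wPh)(i)-(D_wPh)(0)=\gamma y_{i-1}+\lambda_iw_i(a_\circ)y_i.$$
Thus $I-D_wP$ is triangular modulo constants. By Lemma A.1,
$$\Theta_P(w)=\prod_{i=1}^k\big(1-\lambda_iw_i(a_\circ)\big),\qquad\Delta(P)=\prod_{i=1}^k\eta_i.\tag{9}$$

Let $\chi(t)=f(z^\circ+t\iota)$. Then $\chi(0)=0$ and $\chi'\le\chi'(0)=\omega_*$. By Lemma B.1 and (5), $\chi''(0)=0$, $\chi'''(0)<0$, and $\chi'''$ is bounded. The function $\psi_i(y)=y-\chi(\lambda_iy)$ is analytic, nondecreasing and nonconstant, so it is strictly increasing. For some $C_0\ge1$ depending only on $|\mathcal A|$,
$$0\le\psi_i(y)\le\eta_iy+C_0y^3,\qquad y\ge0.\tag{10}$$

Now take $h=\beta V_\beta(Q_\beta)$. Multiply (1) by $\beta$, apply $f$ at each state, and subtract the equation at state $0$ from the others. This gives
$$\beta J_\beta=\langle\kappa,y\rangle,\qquad\psi_1(y_1)=\theta,\qquad\psi_i(y_i)=\gamma y_{i-1}\quad(i\ge2).\tag{11}$$
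At $\theta=0$ we get $y=0$ and $J_\beta=0$. At $\theta>0$, the coordinates $y_1,\dots,y_k$ are positive and $\beta J_\beta\ge0.04\,y_k$.

### C.3 Lower Bound in Theorem 3 and Proof of Corollary 1

**Two-point bound.** Suppose $0<\theta/\beta\le\min(1/4,n^{-1/2})$. All mean rewards then lie in $[-1/2,1/2]$. At each state-action pair, the chi-square divergence between the parameters $\theta$ and $0$ is at most $2/n$. By iterated conditioning, the likelihood ratio has second moment at most $(1+2/n)^n\le e^2$, also under adaptive sampling. Hence $\mathbb P_\theta(\mathcal E)\le e\,\mathbb P_0(\mathcal E)^{1/2}$ for every event $\mathcal E$.

Apply this to $\mathcal E=\{\widetilde J\ge J_\beta(\theta)/2\}$. Either $\mathbb P_0(\mathcal E)\ge1/(4e^2)$ or $\mathbb P_\theta(\mathcal E^c)\ge1/2$. In one of the two models, therefore, the risk is at least
$$J_\beta(\theta)/(8e^2).\tag{12}$$

**Theorem 3.** Take $\theta=\beta/\sqrt n\le1$, which is admissible because $n\ge\beta_0^2\ge16$. Put
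$$b=\max(\theta^{1/m},\delta^{1/(m-1)}),\qquad b_i=b^{3^{k-i}},\qquad\eta_i=b_i^2,\qquad\vartheta=\theta/b^m\le1.$$
By (9), $\Delta(P)=b^{m-1}$, which is positive and at least $\delta$.

We show by induction that $y_i\ge a_i\vartheta b_i$, where $a_i=(\gamma/(2C_0))^i$. Since $b_{i-1}=b_i^3$ and $\theta=\vartheta b_1^3$, the right side of the equation for $y_i$ in (11) is at least $\gamma a_{i-1}\vartheta b_i^3$. By (10),
$$\psi_i(a_i\vartheta b_i)\le2C_0a_i\vartheta b_i^3=\gamma a_{i-1}\vartheta b_i^3.$$
Strict monotonicity completes the induction. Therefore
$$J_\beta(\theta)\ge\frac{c\,\vartheta b}\beta=\frac c\beta\min(\theta^{1/m},\theta/\delta)=c\,r_n(\delta),$$
and (12) gives the lower bound. ∎

**Corollary 1.** Take $\eta=0$ and $\theta=2^{-m}$, which is admissible when $n\le4^m$. Put $b=(\gamma/C_0)^{1/2}$. By (10) and (11), $(y_1/b)^3\ge\theta$ and $(y_i/b)^3\ge y_{i-1}/b$ for $i\ge2$. Thus $y_k\ge b\,\theta^{1/m}=b/2$, and $J_\beta(\theta)\ge0.02\,b/\beta$. Apply (12). ∎

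## D Proofs for Section 5

### D.1 Proof of Theorem 4

Write $\lambda=1/\omega_*$ and $\omega^\circ=\omega(p^\circ)$. The notation $U_n\sim W_n$ means that $U_n/W_n\to1$ in probability.

**The estimation error.** Theorem 2 and (8) give $\widehat Q\to Q_\beta$ in probability. The function $V_\beta(Q_\beta)$ is constant, and $\widehat P-P$ annihilates constants. Therefore
$$\zeta:=\beta(\widetilde R-R^*)=\beta(\widehat R-R^*)+o_p(n^{-1/2}).$$
Define $\tau\in\mathbb R^{\mathcal X}$ by $\tau(1,\cdot)=\omega^\circ$, $\tau(0,\cdot)=-u$, and zero elsewhere. Put $\xi=\langle\tau,\zeta\rangle$. With $v(x)=1-R^*(x)^2$,
$$\sqrt n\,\xi/\beta\xrightarrow{d}N(0,\varsigma^2),\qquad\varsigma^2=\sum_x\tau(x)^2v(x)/\mu(x)>0.$$

Let $y_i=\beta\{V_\beta(\widehat Q)(i)-V_\beta(\widehat Q)(0)\}=o_p(1)$ and $\zeta_i=\zeta(i,\cdot)$. As in (11),
$$\beta\widehat J=f(\zeta_0)+\langle\kappa,y\rangle,\qquad y_i=f(z^\circ+\lambda y_i\iota+\zeta_i)-f(\zeta_0)+\gamma y_{i-1}.$$
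Put $c_3=-\lambda^3\chi'''(0)/6>0$. Expanding first in $\zeta$ and then in $y_i$ gives
$$c_3y_i^3(1+o_p(1))=\gamma y_{i-1}+\langle\omega^\circ,\zeta_i\rangle-\langle u,\zeta_0\rangle+o_p(n^{-1/2}).$$
We have $y_0=0$, and the limit of $\sqrt n\xi$ has no atom at zero. By induction, $|y_i|$ has exact order $n^{-1/(2\cdot3^i)}$ in probability, and
$$c_3y_1^3\sim\xi,\qquad c_3y_i^3\sim\gamma y_{i-1}\quad(i\ge2),\qquad\beta\widehat J\sim\kappa(k)y_k.\tag{13}$$

**The determinant.** We have $\widehat\omega_i(a_\circ)=\chi'(\lambda y_i)+O_p(n^{-1/2})$. Since $\sqrt n\,y_i^2\to\infty$ in probability, $1-\lambda\widehat\omega_i(a_\circ)\sim3c_3y_i^2$. By (9) and (13),
$$\Theta_P(\widehat\omega)\sim\prod_{i=1}^k\frac{3c_3y_i^3}{y_i}\sim\frac{m\gamma^{k-1}\xi}{y_k}.$$
This is positive with probability tending to one, and it has order $n^{-1/2+1/(2m)}$. Replacing $P$ by $\widehat P$ changes the determinant by $O_p(n^{-1/2})$. Hence $\widehat\Theta:=\Theta_{\widehat P}(\widehat\omega)$ has the same asymptotic expression.

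**The adjoint vector.** Let $w$ be a weight system with all $\eta'_i:=1-\lambda w_i(a_\circ)$ nonzero, and let $r\in\mathbb R^{\mathcal S}$. The vector $h'=M_P(w)^{-1}r$ has mean $j$ and differences $y'_i=h'(i)-h'(0)$ determined by
$$j=r_0+\langle\kappa,y'\rangle,\qquad\eta'_iy'_i=r_i-r_0+\gamma y'_{i-1}.$$
As all $\eta'_i\to0$, we obtain $j\prod_i\eta'_i\to\kappa(k)\gamma^{k-1}(r_1-r_0)$. At the true derivative weights, therefore,
$$d^{-1}\mathbf 1^\top\operatorname{adj}M_P=\kappa(k)\gamma^{k-1}(\mathbf 1_1-\mathbf 1_0)^\top.$$
Lemma A.1(b) and continuity of the adjugate give $\widehat\Theta\,\widehat\rho\to\kappa(k)\gamma^{k-1}\tau$. Since $\widehat v\to v$ and $N_x/n\to\mu(x)$,
$$\sqrt n\,\widehat s\sim\frac{\kappa(k)\gamma^{k-1}\varsigma}{\widehat\Theta}\sim\frac{\kappa(k)\,\varsigma\,y_k}{m\xi}.$$
Combining this with (13) and $J_\beta=0$ yields
$$\frac{\widehat J-J_\beta}{\widehat s}\sim m\,\frac{\sqrt n\,\xi}{\beta\varsigma}\xrightarrow{d}N(0,m^2).\qquad∎$$

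### D.2 Proof of Corollary 2

By (4), choose $t$ so that $E_n\le t/\sqrt n$ with probability at least $1-\alpha$. Choose $n_0$ so that $t/\sqrt{n_0}<4$. On this event, empirical and population residuals differ by at most $(1+B)t/\sqrt n$, uniformly over $\|Q\|\le B$. The true solution is therefore accepted. Every accepted pair solves (1) for the true kernel and a reward within $2(1+B)t/\sqrt n$ of $R^*$. Theorem 2 bounds the length of the interval. ∎

### D.3 Proof of Theorem 5

Work on the event $E_n\le\epsilon_0$, whose probability tends to one. Put $q=\widehat Q-Q^*$, $j=\widehat J-J^*$ and $\zeta=\widehat R-R^*+(\widehat P-P)V^*$. Then $\|\zeta\|=O_p(n^{-1/2})$ and
$$j\mathbf 1+q=\zeta+\widehat P\{V_\beta(\widehat Q)-V^*\}.\tag{14}$$

**A first bound.** The function $f$ equals log-sum-exp minus the entropy of the softmax distribution. Hence $0\le\max z-f(z)\le\log|\mathcal A|$. Also, $\max_a\widehat Q(s,a)-V^*(s)$ lies between the smallest and largest entries of $q(s,\cdot)$, so it equals $(D_{\pi'}q)(s)$ for some policy $\pi'$. By (3) and (14), $\|q\|\le C(\|\zeta\|+1/\beta)$.

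Since $\beta=o(\sqrt n)$, we get $\beta\|q\|\le C$ with probability tending to one. The policy $\widehat\pi=\operatorname{softmax}(\beta\widehat Q)$ then satisfies
$$ce^{-\beta g(s,a)}\le\widehat\pi(a\mid s)\le Ce^{-\beta g(s,a)}.$$

**A value identity.** Substitute $V_\beta(\widehat Q)-V^*=D_{\widehat\pi}(q-g)$ into (14). Let $\widehat p$ be the stationary state-action law of $\widehat\pi$ under $\widehat P$. Applying (3), and separately multiplying by $\widehat p^\top$, gives
$$\|q\|\le C(\|\zeta\|+G_n),\qquad j=\widehat p^\top\zeta-\widehat p^\top g,\qquad cG_n\le\widehat p^\top g\le CG_n.\tag{15}$$

**Subsequences.** It suffices to consider subsequences along which $P$ converges, the conditional variances of $R+V^*(S')$ converge to some $v>0$, and $\sqrt nG_n$ and every $\beta g(x)$ converge in $[0,\infty]$.

If $\sqrt nG_n\to\infty$, then (15) gives $\widehat J<J^*$ with probability tending to one. Part 1 follows in this case.

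Otherwise $G_n=O(n^{-1/2})$, so $\beta G_n\to0$. Each $\beta g(x)$ must then tend to $0$ or $\infty$. By (15), $\beta\|q\|\to0$ in probability. Thus $\widehat\pi$ converges to the policy $\pi^0$ that is uniform on the actions with $\beta g\to0$. The map $\omega$ is continuous and fixes uniform distributions on subsets, so $\widehat\omega\to\pi^0$ as well.

By Lemma A.1, both $\widehat p$ and $\widehat\rho$ converge to the stationary state-action law $p^0$ of $\pi^0$ under the limiting kernel. Moreover $V_\beta(\widehat Q)-V^*\to0$, so
$$n\widehat s^{\,2}\to\sum_xp^0(x)^2v(x)/\mu(x)>0.$$
The Lindeberg theorem gives $\sqrt n\,\zeta\xrightarrow{d}N(0,\operatorname{diag}(v/\mu))$. Hence $\widehat p^\top\zeta/\widehat s\xrightarrow{d}N(0,1)$. Part 1 follows from $j\le\widehat p^\top\zeta$. If $\sqrt nG_n\to0$, then $\widehat p^\top g/\widehat s\to0$, and part 2 follows. ∎
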